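# Exact Invariants for Symmetric Discrete VHCs: The Brjuno Condition is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of a conserved energy for the discrete zero dynamics (DZD) induced by a discrete virtual holonomic constraint (DVHC) is investigated. The question was posed as an open problem for propeller motion of a devil-stick. It is treated here for real-analytic mechanical systems with one degree of underactuation, under regular, mirror-symmetric, analytic DVHCs whose impulses are separated by a fixed step $\Delta$. An exact invariant means a conserved quantity given at high speed by a convergent series in the inverse speed. It is shown that all such DVHCs with step $\Delta$ have an exact invariant if and only if $\Delta/2\pi$ is a Brjuno number. For every other step, counterexamples are constructed for the devil-stick in uniform gravity, with constraint curves arbitrarily close to the propeller circle. For the circle itself, an exact invariant exists if the continued-fraction denominators of $\Delta/2\pi$ eventually satisfy $\log q_{n+1}\le q_n/\log^2q_n$, whereas not even a nondegenerate Hölder invariant exists for a dense set of steps that eventually satisfy $\log q_{n+1}\le q_n\log^4q_n$. Whether the circle fails at every non-Brjuno step is not decided.

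## Nomenclature

| | |
|---|---|
| $g$ | acceleration due to gravity |
| $R$ | radius of the propeller circle |
| $\Delta,\ \eta,\ \alpha$ | step between impulses, $\Delta\in(0,\pi)$; $\eta=\Delta/2$; $\alpha=\Delta/2\pi$ |
| $\theta,\ \vartheta$ | phase at an impulse and at mid-flight, in $\mathbb T=\mathbb R/2\pi\mathbb Z$ |
| $\delta,\ \omega,\ x$ | time-of-flight; speed $\omega=\Delta/\delta$; $x=\delta^2$ |
| $q_n$ | denominators of the continued-fraction convergents of $\alpha$ |
| $\Vert\cdot\Vert_{\mathbb Z}$ | distance to the nearest integer |

## I. Introduction

A discrete virtual holonomic constraint prescribes the configuration of an underactuated system only at the instants when impulses are applied. DVHCs were introduced by Khandelwal and Mukherjee [1] for propeller motion of a devil-stick, and were applied to planar juggling in [3]. Once the constraint is enforced, the motion is governed by a two-dimensional map, the DZD. An approximate invariant of this map was obtained in [1], [2]. The existence of an exact one was left open in [1], as was the analysis of the DZD of general mechanical systems. This paper determines the steps for which mirror symmetry guarantees an exact invariant.

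For continuously enforced virtual holonomic constraints (VHCs), the answer is known. The zero dynamics has an integral of motion [4]. For odd constraints on mirror-symmetric systems, it is an Euler–Lagrange system with a single-valued energy [5], [6]. This energy is what is used to label and select orbits.

The discrete problem involves small divisors. An irrational $\alpha$ is a *Brjuno number* if $\sum_n(\log q_{n+1})/q_n<\infty$; almost every number is one. This condition suffices to linearize a holomorphic germ with multiplier $e^{2\pi i\alpha}$ [7]. It is necessary for quadratic polynomials [8] and, by a recent preprint, for all rational maps of degree at least two [9]. Ponce [10] studied holomorphic maps that are fibered over a rotation and tangent to the identity, and deduced non-Brjuno counterexamples in that class from [8]. These results do not settle the present question. The DZD is real and reversible, and for the devil-stick it is a two-valued algebraic map in which only the constraint curve can be varied.

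The main contributions of this paper are:

- Proving that for **every** non-Brjuno step, there are regular symmetric analytic constraints on the devil-stick, arbitrarily close to the propeller circle, with no exact invariant (Theorem 2).
- Proving that for every Brjuno step, every regular symmetric analytic DVHC, on any analytic mechanical system with one degree of underactuation, has an exact invariant at high speed (Theorem 1). Together, these give a necessary and sufficient condition (Corollary 1).
- Proving that the propeller circle has no nondegenerate Hölder invariant for an explicit class of steps, and for a dense set of steps whose growth is within logarithmic factors of the Brjuno range (Theorem 3).

The negative results exclude conserved quantities of a stated regularity. They do not assert that the stick is eventually dropped.

Several ideas are borrowed. Theorem 1 is of the type proved by Rüssmann [11]. It uses reversibility as in [12] and a slowly converging iteration as in [13]. The passage to highest harmonics in Section V parallels the passage from the standard to the semistandard map [14]. Polynomial dependence on a parameter is exploited as by Pérez-Marco [15]; Chen [16] recently applied the same method to Bishop surfaces. An arithmetic lower bound at roots of unity, in the spirit of Section VI, also appears in [9].

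Sections II and III set up the model and the DZD. Sections IV and V prove sufficiency and necessity. Section VI treats the circle. A fact about one quadratic rational map is proved in the Appendix.

## II. System Dynamics

### A. System Description

Consider a mechanical system with configuration manifold $\mathcal Q$, kinetic-energy metric $\langle\cdot,\cdot\rangle$ and potential $V$, all real-analytic. The system moves freely between impulses. An impulse leaves the configuration unchanged and can change the velocity by any vector orthogonal to a nowhere-zero analytic vector field $\nu$. The only restriction on the velocities $v^-$ and $v^+$ before and after an impulse is therefore

$$\langle v^+,\nu\rangle=\langle v^-,\nu\rangle. \tag{1}$$

**Definition 1.** A *DVHC with step $\Delta$* consists of an analytic closed curve $\sigma:\mathbb T\to\mathcal Q$ and an analytic family of geodesic segments $\gamma_\vartheta:[0,1]\to\mathcal Q$, $\vartheta\in\mathbb T$, from $\sigma(\vartheta-\eta)$ to $\sigma(\vartheta+\eta)$, with non-conjugate endpoints. The $k$-th impulse is applied at $\sigma(\theta_k)$, where $\theta_{k+1}=\theta_k+\Delta$.

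The geodesics select the route of a fast flight. For a small step, the shortest geodesics can be used. Define

$$A(\theta)\triangleq\langle\gamma'_{\theta+\eta}(0),\nu\rangle,\qquad B(\theta)\triangleq\langle\gamma'_{\theta-\eta}(1),\nu\rangle. \tag{2}$$

**Assumption 1** (regularity). $A(\theta)B(\theta)>0$ for all $\theta$.

**Assumption 2** (symmetry). There is an isometry $\iota$ of $\mathcal Q$ with $V\circ\iota=V$, $\iota_*\nu=-\nu$ and $\iota(\gamma_\vartheta(\tau))=\gamma_{-\vartheta}(1-\tau)$.

These are the discrete counterparts of the regularity and oddness conditions in [5].

### B. Flight Phase

In the rescaled time $\tau=t/\delta$, a flight of duration $\delta$ solves $\nabla_\tau\gamma'=-x\operatorname{grad}V$, where $x=\delta^2$. Since the endpoints of $\gamma_\vartheta$ are non-conjugate, the implicit function theorem gives, for small $|x|$, a unique solution $\gamma_{\vartheta,x}$ near $\gamma_\vartheta$ with the same endpoints. It is analytic in $(\vartheta,x)$.

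Let $\mathcal A(\theta,x)$ and $\mathcal B(\theta,x)$ be defined by (2) with $\gamma_{\vartheta,x}$ in place of $\gamma_\vartheta$. Under Assumption 2, uniqueness gives $\iota(\gamma_{\vartheta,x}(\tau))=\gamma_{-\vartheta,x}(1-\tau)$. Hence

$$\mathcal B(\theta,x)=\mathcal A(-\theta,x). \tag{3}$$

## III. Discrete Zero Dynamics

### A. General Systems

Let $\delta_-$ and $\delta_+$ be the times-of-flight before and after the impulse at $\sigma(\theta)$. Equation (1) becomes

$$\mathcal A(\theta,\delta_+^2)/\delta_+=\mathcal B(\theta,\delta_-^2)/\delta_-.$$

By Assumption 1, at high speed this is equivalent to $x_+/\mathcal A(\theta,x_+)^2=x_-/\mathcal B(\theta,x_-)^2$. Solving for $x_+$, we obtain the DZD

$$(\theta-\eta,\;x)\longmapsto(\theta+\eta,\;G(\theta,x)),\qquad G(\theta,x)=\mu(\theta)x+O(x^2), \tag{4}$$

where $\mu=(A/B)^2$ and $G$ is analytic near $\mathbb T\times\{0\}$. By (3), the DZD of a symmetric DVHC is *reversible*:

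$$G(-\theta,G(\theta,x))=x. \tag{5}$$

### B. The Devil-Stick

For a stick of mass $m$ and moment of inertia $J$, we have $\mathcal Q=\mathbb R^2\times\mathbb T$ with coordinates $(h_x,h_y,\theta)$, and $V=mgh_y$. Impulses are normal to the stick, so $\nu=(e(\theta)/m,0)$, where $e(\theta)=(\cos\theta,\sin\theta)$.

A constraint places the center-of-mass at $\Phi(\theta_k)$. The geodesics are straight segments along which $\theta$ increases by $\Delta$. The DZD is

$$\frac{A(\theta)}{\delta_+}-\frac{B(\theta)}{\delta_-}=-\frac g2(\delta_++\delta_-)\sin\theta, \tag{6}$$

$$A(\theta)=[\Phi(\theta+\Delta)-\Phi(\theta)]\cdot e(\theta),\qquad B(\theta)=[\Phi(\theta)-\Phi(\theta-\Delta)]\cdot e(\theta).$$

Assumption 2 holds with $\iota(h_x,h_y,\theta)=(-h_x,h_y,-\theta)$ if

$$\Phi(-\theta)=S\Phi(\theta),\qquad S=\operatorname{diag}(-1,1).$$

The *propeller circle* is $\Phi_0(\theta)=R(\sin\theta,-\cos\theta)$. It has $A=B=R\sin\Delta$, and (6) reduces to the map of [1], [2]:

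$$\omega_+-\omega_-=P\sin\theta\left[\frac1{\omega_-}+\frac1{\omega_+}\right],\qquad P=-\frac{g\Delta^2}{2R\sin\Delta}. \tag{7}$$

This is the case $\phi=\pi/2$ of [1]. The case $\phi=-\pi/2$ follows on shifting $\theta$ by $\pi$.

*Remark 1.* If $\Phi$ is uniformly close to $\Phi_0$ and the speed is high, the impulse $I$ satisfies $I\delta/m\approx2R(1-\cos\Delta)>0$, and $\omega_+/\omega_-\approx1$. The offset $J(\omega_+-\omega_-)/I$ of its point of application is then small. The constraints constructed below can therefore be realized by hits that land on the stick.

### C. Invariants

**Definition 2.** An *exact invariant* is a real-analytic function $\mathcal I$ near $\mathbb T\times\{0\}$ with $\mathcal I(\vartheta,0)=0$, $\partial_x\mathcal I(\vartheta,0)>0$ and

$$\mathcal I(\theta+\eta,G(\theta,x))=\mathcal I(\theta-\eta,x).$$

Equivalently, $E=1/\mathcal I=e_{-1}(\vartheta)\omega^2+e_0(\vartheta)+e_1(\vartheta)\omega^{-2}+\cdots$ is a conserved energy, with $e_{-1}>0$, whose series converges at high speed. For (7) and irrational $\alpha$, its first two terms are, up to an affine change, the approximate invariant of [1]:

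$$\bar E=\tfrac12\omega^2+P\cos\vartheta/\sin\eta.$$

Inverting $\mathcal I$ in $x$ shows that an exact invariant exists if and only if there is an analytic $H(\vartheta,\xi)$, with $H(\vartheta,0)=0$ and $\partial_\xi H(\vartheta,0)>0$, such that

$$H(\theta+\eta,\xi)=G(\theta,H(\theta-\eta,\xi)). \tag{8}$$

*Remark 2.* For irrational $\alpha$, any nonconstant conserved function that is analytic near $\mathbb T\times\{0\}$ yields an exact invariant. Such a function is constant on $x=0$. After this constant is subtracted, it has the form $c(\vartheta)x^j+O(x^{j+1})$ with $c\not\equiv0$. The zero set of $c$ is invariant under rotation by $\Delta$, hence empty. After a change of sign if necessary, a $j$-th root can be taken.

## IV. Existence of Exact Invariants

For a function of $\theta$, write $u^\pm(\theta)=u(\theta\pm\eta)$ and $\mathcal Lu=u^+-u^-$. The operator $\mathcal L$ multiplies the $k$-th Fourier coefficient by $2i\sin k\eta$. Define

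$$\Omega(K)\triangleq\max_{1\le k\le K}\frac1{|2\sin k\eta|},\qquad\beta\triangleq\limsup_{K\to\infty}\frac{\log\Omega(K)}K,$$

with $\beta=\infty$ for rational $\alpha$. It is classical [7] that $\alpha$ is a Brjuno number if and only if

$$\sum_{j\ge0}2^{-j}\log\Omega(2^j)<\infty. \tag{9}$$

In that case $\beta=0$. We use the Banach algebra norms

$$\|u\|_s=\sum_k|\hat u_k|e^{s|k|},\qquad\Big\|\sum_jf_j(\theta)x^j\Big\|_{s,r}=\sum_j\|f_j\|_sr^j.$$

If $\beta<\infty$, the inverse of $\mathcal L$ on zero-mean functions satisfies

$$\|\mathcal L^{-1}u\|_s\le C\|u\|_{s+\beta'}\quad\text{for each }\beta'>\beta, \tag{10}$$

and it takes odd functions to even ones.

Let $0<d<r$, and let $u_1,u_2$ have norm at most $d/2$ in $\|\cdot\|_{s,r-d}$. Expanding $f$ in powers of $x$ and using $j(r-d/2)^{j-1}\le2r^j/d$, we obtain

$$\begin{aligned}\|f(\theta,x+u_1)\|_{s,r-d}&\le\|f\|_{s,r},\\ \|f(\theta,x+u_1)-f(\theta,x+u_2)\|_{s,r-d}&\le\tfrac2d\|f\|_{s,r}\|u_1-u_2\|_{s,r-d}.\end{aligned} \tag{11}$$

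**Lemma 1.** *Let $\alpha$ be irrational. Let $G=x+f$ be real and reversible, with $f=O(x^2)$ and $\|f\|_{s,r}\le\epsilon$. Let $T\ge1$ and $0<d<r$ satisfy $T\epsilon\le d/100$. Let $K$ be the least positive integer with $\Omega(K)>T$, and suppose that $s>4/K$. Then there are a real $h=O(x^2)$ and a real reversible $\tilde G=x+\tilde f$, with $\tilde f=O(x^2)$, such that*

$$\tilde G+h^+(\theta,\tilde G)=G(\theta,x+h^-),\qquad\|h\|_{s,r}\le T\epsilon,\qquad\|\tilde f\|_{s-4/K,\,r-d}\le\epsilon/8. \tag{12}$$

*Proof.* Split $f=f_e+f_o$ into its even and odd parts in $\theta$. Reversibility gives

$$2f_e=f(-\theta,x)-f(-\theta,x+f(\theta,x)).$$

By (11), $\|f_e\|_{s,r-d}\le\epsilon^2/d\le\epsilon/100$.

Let $h$ be $\mathcal L^{-1}$ applied to the harmonics $0<|k|<K$ of $f_o$. Then $h$ is even in $\theta$ and $\|h\|_{s,r}\le T\epsilon$. The identity in (12) is equivalent to

$$\tilde f=f_e+(f_o-\mathcal Lh)+[f(\theta,x+h^-)-f]-[h^+(\theta,x+\tilde f)-h^+].$$

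In the norm $\|\cdot\|_{s-4/K,r-d}$, the first three terms are bounded by $\epsilon/100$, $e^{-4}\epsilon$ and $\epsilon/50$. Their sum is less than $\epsilon/20$. On the ball $\|\tilde f\|\le\epsilon/8$, the last term vanishes at $\tilde f=0$ and has Lipschitz constant at most $2T\epsilon/d\le1/50$. The contraction principle gives $\tilde f$.

With $Q_\theta(x)=x+h(\theta,x)$, we have $\tilde G(\theta,\cdot)=Q_{\theta+\eta}^{-1}\circ G(\theta,\cdot)\circ Q_{\theta-\eta}$. Since $Q_{-\theta}=Q_\theta$, this map is reversible. ∎

**Theorem 1.** *If $\alpha$ is a Brjuno number, every DVHC satisfying Assumptions 1 and 2 has an exact invariant. Every sufficiently fast solution of its DZD exists for all $k\in\mathbb Z$ and is quasi-periodic on an analytic invariant curve.*

*Proof.* By (3), $\log\mu$ is odd. Since $\beta=0$, the function $u=\mathcal L^{-1}\log\mu$ is analytic and even. The substitution $x\mapsto ce^{u(\vartheta)}x$, with $c>0$, turns $G$ into a reversible map $G_0=x+f_0$ with $f_0=O(x^2)$. For some fixed $s_0>0$, we have $\|f_0\|_{s_0,1}\to0$ as $c\to0$.

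Let $T_n=2^nT_0$ with $T_0\ge1$, and let $K_n$ be the least positive integer with $\Omega(K_n)>T_n$. The inequality $K_n\le2^j$ holds only if $2^nT_0<\Omega(2^j)$. Grouping the $K_n$ dyadically gives

$$\sum_n\frac1{K_n}\le\sum_{j:\ \Omega(2^j)>T_0}2^{1-j}\big(1+\log_2\Omega(2^j)\big).$$

By (9), we can choose $T_0$ so that $\sum4/K_n<s_0/2$. We then choose $c$ so that $\|f_0\|_{s_0,1}\le\epsilon_0\triangleq1/(400T_0)$.

Set $\epsilon_n=8^{-n}\epsilon_0$ and $d_n=2^{-n-2}$, so that $T_n\epsilon_n/d_n=2^{-n}/100$. Lemma 1 can be applied repeatedly, with widths $s_n>s_0/2$ and radii $r_n>1/2$. It produces functions $h_n$ and maps $G_n=x+f_n$ with $\|f_n\|_{s_n,r_n}\le\epsilon_n$.

Define $H_0=x$ and $H_{n+1}=H_n(\theta,x+h_n)$. By (11),

$$\|H_n\|_{s_n,r_n}\le1,\qquad\|H_{n+1}-H_n\|_{s_{n+1},r_{n+1}}\le2^{-n}/50.$$

Thus $H_n$ converges in $\|\cdot\|_{s_0/2,1/2}$ to some $H=x+O(x^2)$. Letting $n\to\infty$ in $H_n^+(\theta,G_n)=G_0(\theta,H_n^-)$ gives (8) for $G_0$, and hence for $G$. The curves $x=H(\vartheta,\xi)$ fill a neighborhood of $x=0$, and the DZD rotates each of them by $\Delta$. ∎

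## V. Necessity of the Brjuno Condition

There are two mechanisms of failure. If $\beta=\infty$, the term of (8) that is linear in $\xi$ can already be unsolvable. This cannot happen when $\beta=0$, although $\alpha$ need not be a Brjuno number. The obstruction must then come from the growth of the whole series. We treat all finite $\beta$ by the second mechanism.

### A. Reduction to One Variable

Let $\lambda\ne0$ not be a root of unity, and let $t\in\mathbb C$. The equation

$$w(\lambda z)-w(z)=z\left[\frac1{w(z)}+\frac t{w(\lambda z)}\right],\qquad w(0)=1 \tag{13}$$

has a unique formal solution. With $w=\sum w_jz^j$ and $1/w=\sum v_jz^j$, it is given by $w_0=v_0=1$ and

$$(\lambda^j-1)w_j=(1+t\lambda^{j-1})v_{j-1},\qquad v_j=-\sum_{l=1}^jw_lv_{j-l}. \tag{14}$$

In particular, $w_j$ is a polynomial in $t$ of degree at most $j$.

We will design constraints whose DZD, in a rescaled speed $W$, is

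$$W_+-W_-=-\sin\theta\left[\frac{a(\theta)}{W_-}+\frac{a(-\theta)}{W_+}\right],\qquad a(\theta)=1+\varepsilon\cos(2\theta+\psi). \tag{15}$$

**Lemma 2.** *Let $\alpha$ be irrational. Suppose that a DZD takes the form (15), with $\varepsilon\neq0$, in a variable $W=b(\vartheta)/\delta$, where $b>0$ is analytic. If it has an exact invariant, then the solution of (13) with $\lambda=e^{3i\Delta}$ and $t=e^{-2i\psi}$ converges.*

*Proof.* Let $H$ satisfy (8). The function $Z(\vartheta,\xi)=b(\vartheta)\sqrt{\xi/H(\vartheta,\xi)}$ is analytic and positive near $\xi=0$. Substituting $W=Z/\sqrt\xi$ in (15) gives

$$\mathcal LZ=-\xi\sin\theta\left[\frac{a(\theta)}{Z^-}+\frac{a(-\theta)}{Z^+}\right].$$

Let $\bar Z(\xi)$ be the mean of $Z$ over $\vartheta$. Replacing $Z$ by $Z/\bar Z$ and $\xi$ by $\xi/\bar Z^2$ preserves this equation. Also, $Z(\cdot,0)$ is constant because $\alpha$ is irrational. We may therefore assume that $Z=1+\sum_{j\ge1}Z_j\xi^j$, where $Z_j$ has zero mean and $\sup|Z_j|\le C^j$.

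Writing $1/Z=\sum Y_j\xi^j$, we obtain

$$\mathcal LZ_j=-\sin\theta\,[a(\theta)Y_{j-1}^-+a(-\theta)Y_{j-1}^+],\qquad Y_j=-\sum_{l=1}^jZ_lY_{j-l}.$$

By induction, $Z_j$ and $Y_j$ are trigonometric polynomials of degree at most $3j$. Their coefficients $\hat Z_j,\hat Y_j$ of $e^{3ij\theta}$ satisfy

$$(\lambda^j-1)\hat Z_j=c_0(1+t\lambda^{j-1})\hat Y_{j-1},\qquad\hat Y_j=-\sum_{l=1}^j\hat Z_l\hat Y_{j-l},$$

where $c_0=\tfrac{i\varepsilon}4e^{i(\psi+3\eta)}\ne0$. Comparison with (14) gives $\hat Z_j=c_0^jw_j$. Hence $|w_j|\le(C/|c_0|)^j$. ∎

### B. Divergence of the Reduced Series

A subset of $\mathbb C$ is *polar* if it has logarithmic capacity zero. We use the following facts from [17]. A countable union of compact polar sets is polar. A polar set has Hausdorff dimension zero, and so contains no nonconstant path. If $\mathcal K$ is compact and not polar, then for each $t\in\mathbb C$ there is a $C_t<\infty$ such that

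$$|\pi(t)|\le C_t^{\,j}\max_{\mathcal K}|\pi|$$

for every polynomial $\pi$ of degree at most $j$. This is the Bernstein–Walsh inequality. The next lemma is the argument of [15].

**Lemma 3.** *Let $\pi_j$ be polynomials of degree at most $j$. The set of $t$ for which $\sum\pi_j(t)z^j$ has a positive radius of convergence is either polar or all of $\mathbb C$.*

*Proof.* This set is the union of the compact sets $\{|t|\le N:\ |\pi_j(t)|\le N^j\ \forall j\ge1\}$, $N\in\mathbb N$. If one of them is not polar, then $|\pi_j(t)|\le(C_tN)^j$ for every $t$. ∎

**Lemma 4.** *Let $\alpha$ be irrational and not a Brjuno number, and let $\lambda=e^{3i\Delta}$. Then the solution of (13) diverges for all $t$ outside a polar set.*

*Proof.* Since $|e^{3ik\Delta}-1|\le3|e^{ik\Delta}-1|$, criterion (9) shows that $3\alpha$ is not a Brjuno number.

Consider the value $t=0$, which corresponds to no real $\psi$. Then $w(\lambda z)=w(z)+z/w(z)$, and $y(z)=z/w(z)^2$ satisfies

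$$y(\lambda z)=\frac{\lambda y(z)}{(1+y(z))^2}.$$

If $w$ converged, the map $\lambda y/(1+y)^2$ would be linearizable at $0$. This contradicts Lemma 9 in the Appendix. Thus $w$ diverges at $t=0$, and Lemma 3 applies. ∎

### C. Constraints Near the Propeller Circle

**Lemma 5.** *Let $\beta<\infty$ and $s>0$. For all sufficiently small $\varepsilon>0$ and all real $\psi$, there is a regular symmetric constraint $\Phi_{\varepsilon,\psi}$ whose DZD has the form required in Lemma 2. It satisfies $\|\Phi_{\varepsilon,\psi}-\Phi_0\|_s=O(\varepsilon)$, uniformly in $\psi$.*

*Proof.* The function $\log a(-\theta)-\log a(\theta)$ is odd and $\pi$-periodic. It is $O(\varepsilon)$ in $\|\cdot\|_{s+2\beta+2}$. By (10),

$$\varrho\triangleq\exp\mathcal L^{-1}\big[\log a(-\theta)-\log a(\theta)\big]$$

is even, $\pi$-periodic and positive, with $\|\varrho-1\|_{s+\beta+1}=O(\varepsilon)$. It satisfies $a(\theta)/\varrho^-=a(-\theta)/\varrho^+$. Set

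$$A=R\sin\Delta\,\frac{\varrho^+\varrho^-}{a(\theta)},\qquad B=R\sin\Delta\,\frac{\varrho^+\varrho^-}{a(-\theta)},\qquad W=\sqrt{\frac{2R\sin\Delta}g}\;\frac{\varrho(\vartheta)}\delta.$$

Multiplying (6) by $a(\theta)/\varrho^-$ and cancelling a constant gives (15). The functions $A$ and $B$ are positive and $\pi$-periodic, and $A(-\theta)=B(\theta)$.

It remains to find a closed curve with these coefficients. Since $\sin\Delta\ne0$, there is a unique vector function $D$ with

$$D(\vartheta)\cdot e(\vartheta-\eta)=A(\vartheta-\eta),\qquad D(\vartheta)\cdot e(\vartheta+\eta)=B(\vartheta+\eta).$$

We have $e(\theta+\pi)=-e(\theta)$ and $e(-\theta)=-Se(\theta)$. Uniqueness therefore gives

$$D(\vartheta+\pi)=-D(\vartheta),\qquad D(-\vartheta)=-SD(\vartheta).$$

The first identity shows that $D$ has zero mean, so $\Phi_{\varepsilon,\psi}\triangleq\mathcal L^{-1}D$ is defined. Its coefficients in (6) are $A$ and $B$. The second identity gives $\Phi_{\varepsilon,\psi}(-\theta)=S\Phi_{\varepsilon,\psi}(\theta)$. For $\varepsilon=0$ the construction returns $\Phi_0$, and the estimate follows from (10). ∎

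**Lemma 6.** *Let $\beta=\infty$ and $s>0$. Let $\mathcal U$ be a sufficiently small open ball about $0$ in the Banach space of real odd functions with $\|u\|_s<\infty$. For all $u\in\mathcal U$ outside a meager set, $\Phi_0+u\,e$ is a regular symmetric constraint with no exact invariant.*

*Proof.* The constraint is symmetric. Its coefficients are

$$A_u(\theta)=R\sin\Delta+u(\theta+\Delta)\cos\Delta-u(\theta),\qquad B_u(\theta)=A_u(-\theta),$$

which are positive if $\mathcal U$ is small. Define

$$\ell_k(u)=\int_0^{2\pi}\log A_u(\theta)\,\sin k\theta\,d\theta=\frac14\int_0^{2\pi}\log\mu(\theta)\,\sin k\theta\,d\theta.$$

If an exact invariant exists, (8) gives $\log\mu=\mathcal L\log\partial_\xi H(\cdot,0)$. Hence $|\ell_k(u)|\le C|\sin k\eta|$.

Since $\beta=\infty$, there is an infinite set $\Lambda$ of positive integers $k$ with $|\sin k\eta|\le e^{-(s+1)k}$. Every $u$ with an exact invariant thus belongs to one of the relatively closed sets

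$$F_N=\{u\in\mathcal U:\ |\ell_k(u)|\le Ne^{-(s+1)k}\ \ \forall k\in\Lambda\}.$$

Fix $u\in F_N$ and a small $\rho>0$. Add to $u$ the function $\rho e^{-sk}\sin k\theta$, whose norm is $\rho$. As $k\to\infty$ in $\Lambda$, we have $e^{ik\Delta}\to1$. Therefore $A_u$ changes by $\rho e^{-sk}[(\cos\Delta-1)\sin k\theta+o(1)]$, and $\ell_k$ changes by

$$\rho e^{-sk}\left[\frac{\cos\Delta-1}2\int_0^{2\pi}\frac{d\theta}{A_u}+o(1)\right].$$

For large $k$, this exceeds $2Ne^{-(s+1)k}$ in magnitude. Thus each $F_N$ has empty interior. ∎

**Theorem 2.** *Suppose that $\alpha$ is rational, or irrational and not a Brjuno number. For every $s>0$ and $\epsilon>0$, the devil-stick has a regular symmetric analytic constraint $\Phi$, with $\|\Phi-\Phi_0\|_s<\epsilon$, whose DZD has no exact invariant.*

*If $\beta<\infty$, one can take $\Phi=\Phi_{\varepsilon,\psi}$ for any sufficiently small $\varepsilon>0$ and any $\psi$ outside a set of Hausdorff dimension zero that depends only on $\Delta$.*

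*Proof.* If $\beta=\infty$, apply Lemma 6 and Baire's theorem. If $\beta<\infty$, Lemmas 2 and 5 show that an exact invariant for $\Phi_{\varepsilon,\psi}$ forces $e^{-2i\psi}$ into the polar set of Lemma 4. ∎

**Corollary 1.** *For $\Delta\in(0,\pi)$, the following are equivalent.*

1. *$\Delta/2\pi$ is a Brjuno number.*
2. *Every regular symmetric DVHC with step $\Delta$, on every system of Section II, has an exact invariant.*
3. *For some $s>0$, every symmetric devil-stick constraint sufficiently close to the propeller circle in $\|\cdot\|_s$ has an exact invariant.*

*Proof.* Theorem 1 gives 1 ⇒ 2. Constraints near $\Phi_0$ are regular, so 2 ⇒ 3. Theorem 2 gives 3 ⇒ 1. ∎

## VI. Propeller Motion on the Circle

The circle corresponds to (13) with $\lambda=e^{i\Delta}$ and the single value $t=1$, about which Lemma 3 says nothing. We use an arithmetic argument instead. It covers fewer steps, but it excludes a much larger class of invariants.

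**Definition 3.** A *nondegenerate Hölder invariant* is a function $\mathcal I$ on some $\mathbb T\times(0,x_0]$ that is conserved by every step that begins and ends in this set, and that satisfies, for some $C>0$ and $b\in(0,1]$,

$$|\mathcal I(\vartheta,x)-\mathcal I(\vartheta',x)|\le C|\vartheta-\vartheta'|^b,\qquad|x-x'|\le C|\mathcal I(\vartheta,x)-\mathcal I(\vartheta,x')|^b.$$

Every exact invariant is of this type.

### A. The Resonant Coefficient

Let $X=P/\omega^2$, a constant multiple of $x$. In (7), the ratio $\varsigma=\omega_+/\omega_-$ solves $\varsigma=1+y(1+1/\varsigma)$ with $y=X_-\sin\theta$. Hence

$$X_+=X_-\,\Gamma(X_-\sin\theta),\qquad\Gamma(y)\triangleq\varsigma(y)^{-2}=1-4y+16y^2-\cdots.$$

This series converges near $0$ and has integer coefficients. Define $F_\lambda(y)=\lambda y\Gamma(y)$. Let $\mathcal C_q(\lambda)\in\mathbb Z[\lambda]$ be the coefficient of $y^{q+1}$ in the $q$-th iterate $F_\lambda^q$.

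**Lemma 7.** *If $\zeta$ is a primitive $q$-th root of unity and $q\ge3$, then $\mathcal C_q(\zeta)\ne0$.*

*Proof.* By Galois conjugation, it suffices to take $\zeta=e^{2\pi i/q}$. Let $w$ solve (13) with $t=1$, for $\lambda$ near $\zeta$ and not a root of unity. The series $y(z)=z/w(z)^2=\sum y_jz^j$ satisfies

$$F_\lambda^q(y(z))=y(\lambda^qz).$$

As $\lambda\to\zeta$, the coefficients $w_1,\dots,w_{q-1}$ stay bounded by (14). So do $y_2,\dots,y_q$ and $y_{q+1}+2w_q$. It follows that the coefficients of orders $2,\dots,q$ of $F_\lambda^q$ tend to zero. Comparing the coefficients of $z^{q+1}$ and using (14), we get

$$\mathcal C_q(\zeta)=\lim_{\lambda\to\zeta}(\lambda^{q^2}-1)y_{q+1}=-2q(1+\zeta^{-1})\,v_{q-1}\big|_{\lambda=\zeta}. \tag{16}$$

Put $\varphi=\pi/q$ and $v_j=(ie^{-i\varphi})^ju_j$. Then $u_0=1$, and for $1\le j\le q-1$, (14) becomes

$$u_j=\sum_{l=1}^j\kappa_lu_{l-1}u_{j-l}=\frac12\sum_{l=1}^j(\kappa_l+\kappa_{j+1-l})\,u_{l-1}u_{j-l},\qquad\kappa_l=\cos\varphi\cot l\varphi+\sin\varphi.$$

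The $\kappa_l$ need not be positive. However,

$$\kappa_l+\kappa_{j+1-l}=\frac{\cos\varphi\,\sin((j+1)\varphi)}{\sin(l\varphi)\,\sin((j+1-l)\varphi)}+2\sin\varphi>0,$$

because $(j+1)\varphi\le\pi$. By induction, $u_{q-1}>0$. Since $\zeta\ne-1$, (16) is nonzero. ∎

Since $|\Gamma(y)|\le e^{5|y|}$ near $0$, induction gives an absolute constant $c\in(0,1/3)$ with two properties. First, if $|y|\le c/q$ and $|\lambda|\le1+1/q$, then $|F_\lambda^q(y)|\le1$. Second, if $\theta$ is real and $X$ is complex with $|X|\le c/q$, then the iterates $X_k(\theta,X)$ of the DZD satisfy $|X_k|\le2|X|$ for $k\le q$. For large $q$, Cauchy's estimates give

$$|\mathcal C_q(\lambda)|\le q^{2q},\qquad|\mathcal C_q'(\lambda)|\le q^{2q+1}\qquad(|\lambda|\le1). \tag{17}$$

By Lemma 7, the product of $\mathcal C_q(\zeta)$ over the primitive $q$-th roots of unity is a nonzero integer. With (17), this gives, for large $q$ and primitive $\zeta$,

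$$|\mathcal C_q(\zeta)|\ge q^{-2q^2},\qquad\#\{\zeta:\ |\mathcal C_q(\zeta)|<q^{-q\log q}\}\le\frac{2q}{\log q}. \tag{18}$$

### B. Non-Existence of Invariants

**Lemma 8.** *If (7) has a nondegenerate Hölder invariant, there is a $b'>0$ such that, for all large $q$ and for $p$ the integer nearest to $q\alpha$,*

$$|\mathcal C_q(e^{2\pi ip/q})|\le q^{3q}\,\|q\alpha\|_{\mathbb Z}^{\,b'}. \tag{19}$$

*Proof.* After $q$ steps, the phase has moved by $2\pi\|q\alpha\|_{\mathbb Z}$. Definition 3 gives

$$|X_q-X|\le C\|q\alpha\|_{\mathbb Z}^{b^2}$$

on the radius of the disc $|X|\le c/q$ that corresponds to real speeds. On the whole disc, $|X_q-X|\le1$.

In the disc slit along this radius, the harmonic measure of the slit is at least an absolute constant $b_0\in(0,1)$ on $|X|=c/(2q)$. By the two-constants theorem [17],

$$|X_q-X|\le C'\|q\alpha\|_{\mathbb Z}^{b'}\quad\text{on }|X|=c/(2q),\qquad b'=b^2b_0,$$

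uniformly in real $\theta$.

In the variables $U_1=Xe^{i\theta}/2i$ and $U_2=-Xe^{-i\theta}/2i$, one step is

$$(U_1,U_2)\mapsto\Gamma(U_1+U_2)\,(\lambda U_1,\lambda^{-1}U_2),\qquad\lambda=e^{i\Delta}.$$

Thus $X_q/X$ is a power series in $(U_1,U_2)$, equal to $F_\lambda^q(U_1)/(\lambda^qU_1)$ on $U_2=0$. The coefficient of $X^{q+1}e^{iq\theta}$ in $X_q$ is therefore $(2i\lambda)^{-q}\mathcal C_q(\lambda)$. Cauchy's estimate gives

$$|\mathcal C_q(\lambda)|\le2^q(2q/c)^{q+1}C'\|q\alpha\|_{\mathbb Z}^{b'}.$$

Since $|\lambda-e^{2\pi ip/q}|\le2\pi\|q\alpha\|_{\mathbb Z}/q$, (17) yields (19). ∎

**Theorem 3.** *The DZD (7) of the propeller circle has the following properties.*

1. *It has an exact invariant if $\alpha$ is a Brjuno number, in particular if $\alpha$ is irrational and $\log q_{n+1}\le q_n/\log^2q_n$ for all large $n$.*
2. *It has no nondegenerate Hölder invariant if $\alpha$ is rational, or if*
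$$\limsup_{n\to\infty}\frac{\log q_{n+1}}{q_n^2\log q_n}=\infty.$$
3. *It has no nondegenerate Hölder invariant for a dense set of irrational $\alpha\in(0,1/2)$ that satisfy $\log q_{n+1}\le q_n\log^4q_n$ for all large $n$.*

*Proof.* Part 1 follows from Theorem 1, since $q_n$ grows at least geometrically.

If $\alpha=p/q$ in lowest terms, then $q\ge3$. An invariant would force $X_q\equiv X$. The coefficient computed in Lemma 8 would then vanish, contrary to Lemma 7. If $\alpha$ is irrational, we apply (18) and (19) to $q=q_n$ and use $\|q_n\alpha\|_{\mathbb Z}<1/q_{n+1}$. This gives

$$b'\log q_{n+1}\le(2q_n^2+3q_n)\log q_n,$$

which proves part 2.

For part 3, let $\chi(k)=\exp(-k\log^4k)$. Start with any nondegenerate closed interval $\mathcal J\subset(0,1/2)$ and an integer $N$ such that

$$\sum_{k>N}\chi(k)\le|\mathcal J|/20. \tag{20}$$

Let $q>N$ be a large prime. The middle half of $\mathcal J$ contains at least $q|\mathcal J|/2-1$ fractions $p/q$. For $N<k<q$, multiplication by $k$ permutes the nonzero residues modulo $q$. Hence at most $4q\chi(k)$ of these fractions have $\|kp/q\|_{\mathbb Z}<2\chi(k)$. By (18) and (20), one of the fractions satisfies

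$$|\mathcal C_q(e^{2\pi ip/q})|\ge q^{-q\log q},\qquad\|kp/q\|_{\mathbb Z}\ge2\chi(k)\quad(N<k<q).$$

Put $\rho=\exp(-q\log^3q)$ and $\mathcal J'=[p/q+\rho,\ p/q+2\rho]\subset\mathcal J$. For $\alpha\in\mathcal J'$ and $N<k<q$,

$$\|k\alpha\|_{\mathbb Z}\ge\|kp/q\|_{\mathbb Z}-2q\rho\ge\tfrac12\|kp/q\|_{\mathbb Z}\ge\chi(k).$$

Also $\chi(q)\le\|q\alpha\|_{\mathbb Z}\le2q\rho$. For large $q$, (20) holds with $(\mathcal J',q)$ in place of $(\mathcal J,N)$, so the step can be repeated.

The nested intervals determine an $\alpha$ with $\|k\alpha\|_{\mathbb Z}\ge\chi(k)$ for all large $k$. This number is irrational and satisfies $\log q_{n+1}\le q_n\log^4q_n$ for large $n$. If an invariant existed, (19) would give

$$q^{-q\log q}\le q^{3q}\big(2qe^{-q\log^3q}\big)^{b'}$$

along the chosen primes. This is false for large $q$. ∎

### C. Comparison with Simulation

The following check of (16) plays no part in the proofs. For $\Delta=2\pi/q$, retaining only the resonant term predicts that $q$ steps change $\bar E$ by the fraction

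$$-8q\cos(\pi/q)\,u_{q-1}\,(P/4\bar E)^q\sin q\theta_1.$$

The table compares the resulting drift in $\omega$ over 1200 steps with the simulations in [2, Table 1]. The parameters are $g=9.81$, $R=1$ and $(\theta_1,\omega_1)=(0.1,30)$.

| $q$ | $u_{q-1}$ | Predicted drift (%) | Drift reported in [2] (%) |
|---|---|---|---|
| 3 | $2$ | $0.402$ | $0.4000$ |
| 4 | $4\sqrt2$ | $-1.67\times10^{-3}$ | $-1.6747\times10^{-3}$ |
| 6 | $112$ | $-5.04\times10^{-8}$ | $-5.0463\times10^{-8}$ |

## VII. Conclusion

A regular symmetric virtual constraint has a conserved energy when it is enforced continuously. When it is enforced by impulses at a fixed step, the corresponding statement for analytic systems at high speed holds exactly for Brjuno steps. At every other step it already fails for the devil-stick, on constraints arbitrarily close to the propeller circle.

Two questions remain open. The first is whether the circle itself lacks an exact invariant at every non-Brjuno step; Theorem 3 covers only some of these steps. The second is whether, at every non-Brjuno step, there is a symmetric analytic constraint on which arbitrarily fast motions eventually stall.

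## Appendix: A Quadratic Rational Map

The following lemma is a special case of [9, Theorem 1.1]. We derive it from Yoccoz's theorem [8], which states that if $\alpha'$ is irrational and $e^{2\pi i\alpha'}z+z^2$ is linearizable at $0$, then $\alpha'$ is a Brjuno number. The deformation is the usual one for a captured critical point; compare [18].

**Lemma 9.** *Let $\lambda=e^{2\pi i\alpha'}$ with $\alpha'$ irrational. If $M(y)=\lambda y/(1+y)^2$ is linearizable at $0$, then $\alpha'$ is a Brjuno number.*

*Proof.* Embed $M$ as the member $c=2$ of the family $M_c(y)=\lambda y/(1+cy+y^2)$. The critical points are $\pm1$, and $M$ maps $-1\mapsto\infty\mapsto0$.

Let $U$ be an invariant linearization disc about $0$. Put $U'=\{1/y:y\in U\}$ and $U''=M^{-1}(U')$. If $U$ is small, these three sets are disjoint. Since $M(1/y)=M(y)$, we have $M(U')=U$.

Choose a smooth isotopy $\Theta_\tau$ of the sphere, $\tau\in[0,1]$, compactly supported in $U'$, with $\Theta_0=\mathrm{id}$ and $\Theta_1(\infty)\ne\infty$. The map $\Theta_\tau\circ M$ agrees with $M$ outside $U''$, and each orbit visits $U''$ at most once.

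On each of the disjoint sets $M^{-j}(U'')$, $j\ge0$, pull back the standard conformal structure by $\Theta_\tau\circ M^{j+1}$. Keep the standard structure elsewhere. The resulting structure is invariant under $\Theta_\tau\circ M$ and has bounded dilatation. Its Beltrami coefficient depends continuously on $\tau$ in $L^\infty$.

By the measurable Riemann mapping theorem [19], this structure is straightened by a quasiconformal map $\Xi_\tau$ that fixes $0,1,\infty$ and depends continuously on $\tau$. This map is conformal on $U$. Hence $\Xi_\tau\circ\Theta_\tau\circ M\circ\Xi_\tau^{-1}$ is a quadratic rational map that is linearizable at $0$ with multiplier $\lambda$. It vanishes at $0$ and $\infty$ and has a critical point at $1$, so it equals $M_{c(\tau)}$ for some $c(\tau)$. Its other critical value is

$$\frac\lambda{c(\tau)-2}=\Xi_\tau(\Theta_\tau(\infty)).$$

Thus $c(\tau)$ is continuous, with $c(0)=2$ and $c(1)\ne2$. The set of $c$ for which $M_c$ is linearizable contains a nonconstant path, so it is not polar.

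The coefficient of $y^j$ in $M_c$ is a polynomial in $c$ of degree at most $j-1$. By induction, the same holds for the normalized formal linearization. By Lemma 3, $M_c$ is linearizable for every $c\in\mathbb C$.

For $c=\lambda-2$, the critical point $1$ is fixed. Sending it to infinity shows that $M_c$ is Möbius conjugate to $\lambda z+z^2$. Yoccoz's theorem completes the proof. ∎
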